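\documentclass[aps,prx,onecolumn,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newcommand{\id}{\mathds{1}}
\newcommand{\dg}{\dagger}
\newcommand{\ot}{\otimes}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\DHS}{D_{\rm HS}}
\newcommand{\opn}[1]{\Vert #1\Vert_{\infty}}
\newcommand{\hsn}[1]{\Vert #1\Vert_{2}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Information-Loss Barren Plateaus from a Single Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A parameterized quantum circuit can have exponentially small gradients even when its cost function does not concentrate. The main theorem of Li, Wu, Li, and Yung traces this effect to information loss: it bounds the gradient variance by the part of the light-cone state that anticommutes with the gate generator. Their proof uses two copies of the system, a trace-norm relaxation, and an average over a locally scrambling ensemble.
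We prove the theorem with one Pauli expansion and one Cauchy--Schwarz inequality on a single copy. The argument gives the same constant and applies to each circuit individually, so it needs neither local scrambling nor independence of the circuit blocks. The constant is optimal in this generality, and restoring those two assumptions improves it by exactly a factor of two.
\end{abstract}

\maketitle

\section*{Introduction}

Variational quantum algorithms train a parameterized quantum circuit (PQC) by estimating how a measured cost responds to its parameters. This becomes impractical on a barren plateau (BP), where the typical response is exponentially small in the number of qubits~\cite{mcclean}. Global observables~\cite{cerezo}, entanglement~\cite{ortiz}, and noise~\cite{wang} are all known causes.

Li, Wu, Li, and Yung~\cite{li} distinguish two ways in which this happens. The cost itself may concentrate, which they call observable concentration (OC). Alternatively, the effect of a gate may be invisible within the light cone of the measurement, which they call information loss. Their main result, Theorem~2 of Ref.~\cite{li}, quantifies the second mechanism. It bounds the gradient variance by the distance of an \emph{effective reduced state} from the maximally mixed state, assuming that the block before the gate is locally scrambling and independent of the block after it.

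Their proof, the only one we know of, has six steps. The variance is written as a trace over two copies of the system. Norm duality relaxes it to the trace norm of an averaged two-copy operator. That operator is expanded in pairs of Pauli strings and partially traced. Local scrambling removes the off-diagonal pairs. The trace norm is bounded by the Frobenius norm. Finally, an $\ell_2$ norm of second moments is bounded by their sum.

Here we replace this chain with a single inequality. The gradient is a dot product between Pauli coefficients of the observable and Pauli coefficients of the state. The first vector is no longer than the norm of the observable, and the length of the second is the distance that appears in the theorem, up to normalization. The Cauchy--Schwarz inequality therefore gives the bound before any average is taken.

The ingredients are standard. The effective reduced state, and the observation that only anticommuting strings contribute, are taken from Ref.~\cite{li}. The closest earlier arguments are those of Ortiz Marrero \textit{et al.}~\cite{ortiz} and Leone \textit{et al.}~\cite{leone}, who bound the deviation of the cost by the trace distance of a reduced state from the maximally mixed state. The bound in Ref.~\cite{leone} is deterministic and uses the light cone. Both involve the whole reduced state, which can be pure even when the effective one is maximally mixed. Heidari \textit{et al.}~\cite{heidari} bound the Frobenius norm of the parameter-shift observable. Xie \textit{et al.}~\cite{xie} separate state from observable by Cauchy--Schwarz on two copies, under $2$-design assumptions. Our contribution is to show that the elementary one-copy estimate already gives the whole information-loss theorem, without its probabilistic hypotheses.

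Our Theorems~\ref{thm:oc} and~\ref{thm:main} and Corollary~\ref{cor:batch} carry the same numbers as their counterparts in Ref.~\cite{li}. All proofs are in Methods, and none relies on a result of that paper.

\section*{Background}

Trainability is usually assessed by drawing the circuit at random.

\begin{definition}[Barren plateaus]
A family of random $n$-qubit circuits with cost $C$ has a BP in the parameter $\theta$ if $\Var(\partial_\theta C)=\mathcal{O}(\alpha^{-n})$ for some $\alpha>1$.
\end{definition}

\begin{definition}[Locally scrambling ensemble]
A random unitary $V$ is locally scrambling if $WV$ has the same distribution as $V$ for every tensor product $W$ of single-qubit Clifford gates.
\end{definition}

For $A\subseteq[n]$, let $\cP_A$ be the set of Pauli strings in $\{\id,X,Y,Z\}^{\ot n}$ whose support lies in $A$. We also regard them as operators on the qubits of $A$. Distinct strings are orthogonal in the trace inner product. Hence a Hermitian operator $T=\sum_g t_g g$ on $k$ qubits has real coefficients and satisfies Parseval's identity,
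\begin{equation}
  \Tr\, T^2=2^k\sum_g t_g^2 .
  \label{eq:parseval}
\end{equation}
For such an operator we write $\DHS^2[T]:=\Tr[(T-\id/2^k)^2]$. We denote the operator norm by $\opn{T}$ and the \emph{normalized} Hilbert--Schmidt norm by $\hsn{T}:=(2^{-k}\,\Tr\,T^2)^{1/2}$. The latter is the root mean square of the eigenvalues, so $\hsn{T}\le\opn{T}$.

\section*{Setup}

An $n$-qubit state $\rho_0$ passes through a unitary $V$, a gate $R(\theta)=e^{-iu\theta G}$, and a unitary $U$, after which a Hermitian operator $O$ is measured. Here $G$ is a Pauli string and $u>0$ fixes the angle convention. With $\rho_V:=V\rho_0V^\dg$, the cost and the Pauli expectations before the gate are
\begin{equation*}
  C(\theta):=\Tr\big[O\,UR(\theta)\rho_VR(\theta)^\dg U^\dg\big],
  \qquad \lambda_g:=\Tr(g\rho_V).
\end{equation*}
Since $G^2=\id$, the cost is a linear combination of $1$, $\cos2u\theta$, and $\sin2u\theta$. This gives the parameter-shift rule~\cite{shift,crooks}, $\partial_\theta C=u[C(\theta+s)-C(\theta-s)]$ with $s:=\pi/(4u)$. Because $R(\theta+s)=-iR(\theta-s)G$, the rule reads
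\begin{equation}
  \partial_\theta C=u\,\Tr\big[(GMG-M)\rho_V\big],
  \qquad M:=R(\theta-s)^\dg\,U^\dg OU\,R(\theta-s).
  \label{eq:shift}
\end{equation}
Thus $M$ is the observable propagated back to the output of $V$. We call $\Gamma\subseteq[n]$ a \emph{light cone} if $\supp(M)\subseteq\Gamma$. For a random circuit, a fixed set $\Gamma$ is a light cone if this holds almost surely.

Following Ref.~\cite{li}, we keep the strings in the light cone that anticommute with $G$ and form the effective reduced state on $\Gamma$:
\begin{equation*}
  S:=\{g\in\cP_\Gamma: gG=-Gg\},\qquad
  \varrho_\Gamma(V):=2^{-|\Gamma|}\Big(\id+\sum_{g\in S}\lambda_g\,g\Big).
\end{equation*}
By Eq.~\eqref{eq:parseval},
\begin{equation}
  2^{|\Gamma|}\,\DHS^2[\varrho_\Gamma(V)]=\sum_{g\in S}\lambda_g^2 .
  \label{eq:length}
\end{equation}

For comparison, we first recall the companion bound on OC.

\begin{theorem}[Observable concentration~\cite{li}]\label{thm:oc}
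Let $V$ be locally scrambling, let $g\neq\id$ be a Pauli string with support $A$, and let $\rho_A$ be the reduced state of $\rho_V$ on $A$. Then $\bE\,\lambda_g^2\le(2/3)^{|A|}\,\bE\,\DHS^2[\rho_A]$.
\end{theorem}

In this bound, local scrambling is what produces the factor $(2/3)^{|A|}$. The information-loss bound, by contrast, does not need it.

\section*{BPs in Arbitrary Layers}

Conjugation by $G$ reverses the sign of the strings in $S$ and fixes the other strings in $\cP_\Gamma$. The gradient in Eq.~\eqref{eq:shift} therefore depends on the state only through the vector $(\lambda_g)_{g\in S}$, whose length is given by Eq.~\eqref{eq:length}. This leads to the main result.

\begin{theorem}[Information loss and barren plateaus]\label{thm:main}
For every state $\rho_0$, unitaries $U$ and $V$, angle $\theta$, Pauli string $G$, Hermitian operator $O$, and light cone $\Gamma$,
\begin{equation}
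  |\partial_\theta C|^2\le u^2\,\hsn{O}^2\,2^{|\Gamma|+2}\,\DHS^2[\varrho_\Gamma(V)].
  \label{eq:pointwise}
\end{equation}
Consequently, for every joint distribution of $(U,V,\theta)$ with light cone $\Gamma$,
\begin{equation}
  \Var(\partial_\theta C)\le u^2\,\opn{O}^2\,2^{|\Gamma|+2}\,\bE_V\,\DHS^2[\varrho_\Gamma(V)].
  \label{eq:main}
\end{equation}
\end{theorem}

Theorem~2 of Ref.~\cite{li} is Eq.~\eqref{eq:main} in the special case where $V$ is locally scrambling and independent of $U$. One may also let $\Gamma$ vary from sample to sample, in which case $2^{|\Gamma|}\DHS^2[\varrho_\Gamma(V)]$ is averaged as a whole.

\begin{remark}[Conventions for the light cone]\label{rem:cone}
Reference~\cite{li} describes $\Gamma$ as the region reached by propagating the observable back to $V$, and writes it as $\Gamma_0:=\supp(U^\dg OU)$. Its proof starts from Eq.~\eqref{eq:shift} with $M=U^\dg OU$, which amounts to counting $R(\theta-s)$ as part of an adjacent block. In that convention $\Gamma_0=\supp(M)$, so Theorem~\ref{thm:main} holds with $\Gamma=\Gamma_0$ for every $G$.

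Suppose instead that the rotation is kept separate from both blocks. If $\supp(G)$ lies inside $\Gamma_0$ or is disjoint from it, as it does for any single-qubit gate, then $\Gamma_0$ is still a light cone at every angle. Otherwise, propagation through the gate enlarges the region to $\Gamma_0\cup\supp(G)$, which is a light cone at every angle.
\end{remark}

In the last case the enlargement cannot be omitted, even under local scrambling.

\begin{example}\label{ex:boundary}
Take two qubits in a Bell state, let $V$ consist of independent uniform Clifford gates on each, and set $G=Z_1Z_2$, $U=\id$, and $O=X_1$. Let $\theta$ be independent of $V$ and uniform over a period. Then $\Gamma_0=\{1\}$ and $\DHS^2[\varrho_{\Gamma_0}(V)]=0$, whereas $\Var(\partial_\theta C)=2u^2/3$.
\end{example}

For a fixed $\Gamma$, the right-hand side of Eq.~\eqref{eq:pointwise} does not involve $U$ or $\theta$. The bound therefore survives when both are chosen with full knowledge of $V$, as they might be after training. We illustrate this in the three-register geometry of Ref.~\cite{li}.

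\begin{example}\label{ex:three}
Split the qubits into three registers of dimensions $d_1,d_2,d_3$, with $\rho_0=\rho_{12}\ot\rho_3$. Let $V$ be drawn from a unitary $2$-design on registers $1$ and $2$, let $G\ne\id$ act on register $2$, and let $O$ act on registers $2$ and $3$. Then
\begin{equation*}
  \bE_V\,\sup_{U,\theta}|\partial_\theta C|^2\le 2u^2\,\hsn{O}^2\,\frac{d_2d_3}{d_1},
\end{equation*}
where $U$ ranges over all unitaries on registers $2$ and $3$.
\end{example}

Both calculations are given in Methods.

\section*{BPs in Independent Layers}

We now ask what local scrambling and independence add. Their main effect is to make different Pauli strings uncorrelated. This is the orthogonality property used in Ref.~\cite{angrisani}, and related decompositions of the gradient variance appear in Refs.~\cite{uvarov,letcher}. Applied after the gate, it recovers the batch bound of Ref.~\cite{li}, now with no scrambling assumption on $V$.

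\begin{corollary}[Batch-decomposed form]\label{cor:batch}
Let $O=\sum_{j=1}^K B_j$, where the $B_j$ are Hermitian and no Pauli string occurs in two of them. Let $\Gamma_j$ be a light cone for the observable $B_j$. If $U$ is locally scrambling and independent of $(V,\theta)$, then
\begin{equation*}
  \Var(\partial_\theta C)\le\sum_{j=1}^K u^2\,\opn{B_j}^2\,2^{|\Gamma_j|+2}\,\bE_V\,\DHS^2[\varrho_{\Gamma_j}(V)].
\end{equation*}
\end{corollary}

Applied before the gate, orthogonality gives the variance exactly.

\begin{corollary}[Gain from local scrambling]\label{cor:exact}
Let $V$ be locally scrambling and independent of $(U,\theta)$, let $\Gamma$ be a light cone, and write $M=\sum_g m_g g$. Then
\begin{align}
  \Var(\partial_\theta C)=4u^2\sum_{g\in S}\bE\,m_g^2\;\bE\,\lambda_g^2
  &\le 4u^2\,\hsn{O}^2\max_{g\in S}\bE\,\lambda_g^2\nonumber\\
  &\le u^2\,\hsn{O}^2\,2^{|\Gamma|+1}\,\bE_V\,\DHS^2[\varrho_\Gamma(V)],
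  \label{eq:exact}
\end{align}
where the maximum is zero if $S$ is empty.
\end{corollary}

The numerical constants in Eqs.~\eqref{eq:main} and~\eqref{eq:exact} cannot be lowered.

\begin{example}\label{ex:sharp}
Take one qubit with $\rho_0=|+\rangle\langle+|$, $G=Z$, $O=X$, $U=\id$, and $\theta=s$. If $V$ is uniform on $\{\id,Z\}$, then Eq.~\eqref{eq:main} is an equality. If $V$ is a uniform Clifford gate, then equality holds throughout Eq.~\eqref{eq:exact}.
\end{example}

\section*{Conclusion and Discussion}

The information-loss bound of Ref.~\cite{li} is the average of an inequality that every circuit obeys, and that inequality is Cauchy--Schwarz in the Pauli basis. The ensemble matters only when one estimates how small the effective state's deviation is, as in Example~\ref{ex:three}.

The proof also shows why the effective state is the right object. Equality holds in Eq.~\eqref{eq:pointwise} when $M$ is proportional to $\sum_{g\in S}\lambda_g g$. Hence $2^{|\Gamma|/2+1}u\,\DHS[\varrho_\Gamma(V)]$ is exactly the largest gradient among observables with $\hsn{O}\le1$ and light cone $\Gamma$.

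Although Theorem~\ref{thm:main} holds for correlated blocks, it detects a BP only when this quantity is small. It does not account for the echo-type example of Ref.~\cite{li}, where the perturbation stays inside the light cone but overlaps poorly with the chosen observable.

\section*{Methods}

\subsection*{Proof of Theorem~\ref{thm:oc}}

This is the counting argument of Ref.~\cite{li} in condensed form; see also Refs.~\cite{huang,angrisani}. It is not used below.

\begin{proof}
The $3^{|A|}$ strings with support exactly $A$ are conjugate to one another under products of single-qubit Clifford gates, so their expectations have equal second moments. Applying Eq.~\eqref{eq:parseval} to $\rho_A-\id/2^{|A|}$ gives
\begin{equation*}
  3^{|A|}\,\bE\,\lambda_g^2\le\bE\sum_{h\in\cP_A\setminus\{\id\}}\lambda_h^2=2^{|A|}\,\bE\,\DHS^2[\rho_A].\qedhere
\end{equation*}
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

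\begin{proof}
Write $M=\sum_{g\in\cP_\Gamma}m_g g$. As $M$ is unitarily conjugate to $O$, Eq.~\eqref{eq:parseval} gives $\sum_g m_g^2=\hsn{O}^2$. For $g\in\cP_\Gamma$, the difference $GgG-g$ equals $-2g$ if $g\in S$ and vanishes otherwise. So Eq.~\eqref{eq:shift} becomes
\begin{equation}
  \partial_\theta C=-2u\sum_{g\in S}m_g\lambda_g .
  \label{eq:dot}
\end{equation}
By Cauchy--Schwarz and Eq.~\eqref{eq:length},
\begin{equation*}
  |\partial_\theta C|^2\le4u^2\,\hsn{O}^2\sum_{g\in S}\lambda_g^2
  =u^2\,\hsn{O}^2\,2^{|\Gamma|+2}\,\DHS^2[\varrho_\Gamma(V)].
\end{equation*}
This is Eq.~\eqref{eq:pointwise}. Averaging it gives Eq.~\eqref{eq:main}, since $\Var(\partial_\theta C)\le\bE\,|\partial_\theta C|^2$ and $\hsn{O}\le\opn{O}$.
\end{proof}

\subsection*{Calculation of Example~\ref{ex:boundary}}

The first qubit of $\rho_V$ is maximally mixed for every $V$, so $\DHS^2[\varrho_{\Gamma_0}(V)]=0$ and $\lambda_{X_1}=0$. From
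\begin{equation*}
  R(\theta)^\dg X_1R(\theta)=\cos(2u\theta)\,X_1-\sin(2u\theta)\,Y_1Z_2
\end{equation*}
we obtain $\partial_\theta C=-2u\cos(2u\theta)\,\lambda_{Y_1Z_2}$. The operator $V^\dg Y_1Z_2V$ is uniform over the nine strings of weight two, with an independent uniform sign. Three of these strings have expectation $\pm1$ in a Bell state, and the other six have expectation zero. Thus $\lambda_{Y_1Z_2}$ has mean $0$ and second moment $1/3$, and the variance is $4u^2\cdot\frac12\cdot\frac13=2u^2/3$.

\subsection*{Calculation of Example~\ref{ex:three}}

Registers $2$ and $3$ form a light cone for all $U$ and $\theta$. The set $S$ consists of the strings $g\ot h$, where $g$ is one of the $d_2^2/2$ strings on register $2$ that anticommute with $G$, and $h$ is any string on register $3$. The product structure gives $\lambda_{g\ot h}=\lambda_g\lambda_h$, and Eq.~\eqref{eq:parseval} gives $\sum_h\lambda_h^2=d_3\,\Tr\,\rho_3^2\le d_3$.

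Put $D=d_1d_2$. The $D^2-1$ nonidentity strings on registers $1$ and $2$ are unitarily conjugate, so their expectations have equal second moments under a $2$-design. The squares of these expectations sum to $D\,\Tr\,\rho_{12}^2-1\le D-1$. Therefore $\bE\,\lambda_g^2\le1/(D+1)$, and Eqs.~\eqref{eq:length} and~\eqref{eq:pointwise} yield
\begin{equation*}
  \bE_V\,\sup_{U,\theta}|\partial_\theta C|^2
  \le4u^2\,\hsn{O}^2\cdot\frac{d_2^2}{2}\cdot\frac{d_3}{d_1d_2+1}
  \le2u^2\,\hsn{O}^2\,\frac{d_2d_3}{d_1}.
\end{equation*}

\subsection*{Proof of Corollary~\ref{cor:batch}}

We first verify orthogonality. Let $T$ be a bounded random Hermitian operator such that $PTP$ has the same distribution as $T$ for every Pauli string $P$. Then
\begin{equation}
  \bE\big[\Tr(gT)\,\Tr(hT)\big]=0\qquad\text{for all Pauli strings } g\neq h.
  \label{eq:orth}
\end{equation}
Indeed, $gh$ is proportional to a nonidentity string, so some $P$ anticommutes with it. This $P$ anticommutes with exactly one of $g$ and $h$. Replacing $T$ by $PTP$ then reverses the sign of the product without changing its distribution.

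\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Let $T=U\,\partial_\theta[R(\theta)\rho_VR(\theta)^\dg]\,U^\dg$, so that $\Tr(B_jT)$ is the gradient for the observable $B_j$. Replacing $U$ by $PU$ preserves the distribution of $(U,V,\theta)$ and sends $T$ to $PTP$. By Eq.~\eqref{eq:orth},
\begin{equation*}
  \Var(\partial_\theta C)\le\bE\,[\Tr(OT)]^2=\sum_{j=1}^K\bE\,[\Tr(B_jT)]^2 .
\end{equation*}
Now apply Eq.~\eqref{eq:pointwise} to each term and use $\hsn{B_j}\le\opn{B_j}$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
Equation~\eqref{eq:orth} with $T=\rho_V$ gives $\bE[\lambda_g\lambda_h]=0$ for $g\ne h$. Taking $h=\id$ gives $\bE\,\lambda_g=0$ for $g\in S$. The coefficients $m_g$ depend only on $(U,\theta)$, so they are independent of $V$. Hence Eq.~\eqref{eq:dot} has mean zero, and averaging its square proves the equality in Eq.~\eqref{eq:exact}. The first inequality follows from $\sum_g m_g^2=\hsn{O}^2$.

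For the second, take $g\in S$. On some qubit, $g$ and $G$ act as two different elements of $\{X,Y,Z\}$. Replacing that factor of $g$ by the third element gives another string $g'\in S$, conjugate to $g$ under a single-qubit Clifford gate. Thus
\begin{equation*}
  2\,\bE\,\lambda_g^2=\bE\,\lambda_g^2+\bE\,\lambda_{g'}^2\le\sum_{h\in S}\bE\,\lambda_h^2,
\end{equation*}
and Eq.~\eqref{eq:length} completes the proof.
\end{proof}

\subsection*{Calculation of Example~\ref{ex:sharp}}

Here $M=X$, $|\Gamma|=1$, and $S=\{X,Y\}$, so $\partial_\theta C=-2u\lambda_X$ and $\DHS^2[\varrho_\Gamma(V)]=(\lambda_X^2+\lambda_Y^2)/2$. If $V$ is uniform on $\{\id,Z\}$, then $\lambda_X$ is a uniform sign and $\lambda_Y=0$, and both sides of Eq.~\eqref{eq:main} equal $4u^2$. If $V$ is a uniform Clifford gate, then $\lambda_X$ and $\lambda_Y$ have mean $0$ and second moment $1/3$, and every expression in Eq.~\eqref{eq:exact} equals $4u^2/3$.

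\end{document}
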